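\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\IBE}{\mathcal I}
\newcommand{\Alg}{\textsc{Francis}}
\newcommand{\lsvi}{\textsc{Lsvi}}
\newcommand{\ophi}{\overline\phi}
\newcommand{\hT}{\widehat T}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\hpi}{\widehat\pi}

\title{A Short Proof for Reward-Agnostic Navigation\\ with Linear Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanette, Lazaric, Kochenderfer and Brunskill showed that a randomized algorithm, \Alg{}, solves reward-free exploration in explorable MDPs with low inherent Bellman error. Their proof tracks the size of a random reward through a sequence of doubling epochs. We give a short, self-contained proof for the same algorithm, with the same episode bound and the same tolerance for misspecification. Explorability turns the planning error of least-squares value iteration into a relative error, so the size of the random reward plays no role. A second-moment computation then shows that the inverse determinant of the design matrix contracts until every policy is covered. The proof also relaxes the requirement on the accuracy from $\epsilon\le\widetilde O(\nu/\sqrt d)$ to $\epsilon\le\nu$, where $\nu$ is the explorability coefficient and $d$ the feature dimension.
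\end{abstract}

\section{Introduction}
In reward-free reinforcement learning \citep{jin2020rewardfree}, an agent explores a Markov decision process (MDP) before it knows its task. It must then use the collected data to plan for whichever reward is revealed. We study this problem when action values are approximated by linear functions.

\paragraph{Guarantees under low inherent Bellman error}
Least-squares value iteration (\lsvi{}) plans well from a good dataset if Bellman backups of linear functions are nearly linear \citep{munos2008finite}. Collecting such a dataset is harder, because the backup of an exploration bonus need not be nearly linear. \citet{zanette2020provably}, cited below as ZLKB, avoid bonuses by running \lsvi{} on random linear rewards. Their main theorem says that, under an explorability condition, this algorithm needs $\widetilde O(d^3H^3/\epsilon^2)$ episodes to plan $\epsilon$-optimally for every linear reward with parameters of norm at most $1/H$. Here $H$ is the horizon.

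\paragraph{Later work}
Subsequent papers remove explorability by using other algorithms. \citet{chen2022statistical} do so for reward-free exploration, without computational efficiency. For a single reward and exactly linear backups, efficient algorithms are known with a constant number of actions \citep{golowich2024linear} and with deterministic transitions \citep{wu2024computationally,mhammedi2026end}. \citet{fan2026} allows stochastic transitions and any finite action set, using $\widetilde O(H^{13}B^{10}d^{17}/\epsilon^2)$ episodes under a coefficient bound $B$. None of these results implies the theorem of ZLKB, and the original proof is the only earlier one we know.

\paragraph{Contribution}
We prove the theorem with four short lemmas. The proof has no epochs, no tail or anti-concentration bounds for the random reward, and no count of optimistic episodes. Its only concentration tool is the usual self-normalized bound for ridge regression, whose brief proof we include.

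The algorithm is due to ZLKB, as are the uncertainty measure and the induction over timesteps. Lemmas~\ref{lem:regression} and~\ref{lem:planning} condense the \lsvi{} analysis in their Appendix~B; for the covering argument see also \citet{jin2020provably} and \citet{zanette2020learning}. ZLKB also note that the Bellman error is positively homogeneous. The main simplification is in Lemmas~\ref{lem:progress} and~\ref{lem:phase}, which replace their analysis of exploration.

These two lemmas use some familiar ideas. Optimizing both signs of a direction is standard for barycentric spanners \citep{awerbuch2008online,mhammedi2023efficient}, and in that context \citet[Lemma~3.2]{fan2026} uses an inner ball to absorb an additive optimization error. \citet{abeille2017linear} study randomized exploration through the support function of the action set, and \citet{abeille2025when} analyze it without forcing optimism. Lemma~\ref{lem:phase} is an exponential form of the elliptic potential argument \citep{abbasi2011improved}.

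\section{Preliminaries and Intuition}
The MDP has horizon $H$, starting distribution $\rho$ and transition kernels $p_t$. Its state and action spaces may be infinite. We write $P_tV(s,a)=\E_{s'\sim p_t(s,a)}V(s')$, and $\E_\pi$ for the expectation over a trajectory of the policy $\pi$ started from $\rho$. For a reward $r$, let $J_r(\pi)=\E_\pi\sum_t r_t(s_t,a_t)$. As in ZLKB, maxima over actions are attained and optimal policies exist. Ties are broken by any fixed measurable rule. We put $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\widetilde O$ hides polylogarithmic factors.

\paragraph{Inherent Bellman error}
The known features $\phi_t(s,a)\in\R^{d_t}$ satisfy $\|\phi_t(s,a)\|_2\le1$. Let $V_{t,\theta}(s)=\max_a\phi_t(s,a)^\top\theta$. The inherent Bellman error at $t<H$ is
\[
\IBE_t=\sup_{\|\theta\|_2\le1}\ \min_{\|\theta'\|_2\le1}\ \sup_{s,a}\big|\phi_t(s,a)^\top\theta'-P_tV_{t+1,\theta}(s,a)\big| ,
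\]
and we set $\IBE_H=0$ and $d_{H+1}=0$. Choose a minimizer $\theta'=T_t\theta$ for each unit vector $\theta$, and put $T_t(c\theta)=cT_t\theta$ for $c\ge0$. Since $V_{t+1,c\theta}=cV_{t+1,\theta}$, this (nonlinear) map satisfies, for all $\theta,s,a$,
\begin{equation}\label{eq:T}
\|T_t\theta\|_2\le\|\theta\|_2,\qquad
\big|\phi_t(s,a)^\top T_t\theta-P_tV_{t+1,\theta}(s,a)\big|\le\IBE_t\|\theta\|_2 .
\end{equation}

\paragraph{Policy norm and uncertainty}
Let $\ophi_{\pi,t}=\E_\pi\phi_t(s_t,a_t)$. For $\theta\in\R^{d_t}$ and a positive definite $\Sigma$, define
\[
\|\theta\|_{\Pi,t}=\sup_\pi|\ophi_{\pi,t}^\top\theta|,\qquad
U_t(\Sigma)=\sup_\pi\|\ophi_{\pi,t}\|_{\Sigma^{-1}} .
\]
The goal of exploration is to build design matrices with small uncertainty $U_t$.

\paragraph{Why the size of the reward is irrelevant}
Give \lsvi{} the reward $\phi_p^\top\xi$ at timestep $p$. Once the earlier timesteps are learned, its planning error is a fraction of $\epsilon\|\xi\|_2$. For at least one of $\xi$ and $-\xi$, the optimal value is $\|\xi\|_{\Pi,p}$. Explorability says that this value is at least $\nu\|\xi\|_2$. So if $\epsilon\le\nu$, then for that sign \lsvi{} collects a constant fraction of the optimal value, however large or small $\xi$ is.

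\section{Algorithm}\label{sec:algorithm}
\Alg{} runs in phases $1,\dots,H$. Phase $t$ has a deterministic number $n_t$ of episodes, and its $k$th episode stores only the transition $(s_{tk},a_{tk},s^+_{t+1,k})$ at timestep $t$. Put $\phi_{tk}=\phi_t(s_{tk},a_{tk})$ and
\[
\Sigma_{tk}=I+\sum_{j<k}\phi_{tj}\phi_{tj}^\top,\qquad
\Sigma_t=\Sigma_{t,n_t+1},\qquad
\hT_t\theta=\Sigma_t^{-1}\sum_{k=1}^{n_t}\phi_{tk}V_{t+1,\theta}(s^+_{t+1,k}).
\]
Given vectors $w_t\in\R^{d_t}$, the procedure $\lsvi(w_1,\dots,w_p)$ computes
\begin{equation}\label{eq:lsvi}
\htheta_p=w_p,\qquad \htheta_t=w_t+\hT_t\htheta_{t+1}\quad(t=p-1,\dots,1),
\end{equation}
and returns the policy that is greedy for $\phi_t^\top\htheta_t$ at each $t\le p$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\Alg{} (ZLKB). For $p=1,\dots,H$ and $k=1,\dots,n_p$:
\begin{enumerate}
\item Draw $\xi\sim\mathcal N(0,\sigma_{pk}\Sigma_{pk}^{-1})$.
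\item Run $\pi(\xi)=\lsvi(0,\dots,0,\xi)$, with $\xi$ in position $p$, from $s_1\sim\rho$.
\item Store the transition at timestep $p$.
\end{enumerate}
\end{minipage}}
\end{center}

Afterwards the stored transitions are labeled with rewards $r_{tk}$, and batch \lsvi{} is run on them. Ridge regression is linear in its targets, so the output is
\begin{equation}\label{eq:batch}
\hpi=\lsvi(\htheta^r_1,\dots,\htheta^r_H),\qquad
\htheta^r_t=\Sigma_t^{-1}\sum_{k=1}^{n_t}\phi_{tk}r_{tk}.
\end{equation}

We allow any deterministic variances $\sigma_{pk}>0$. ZLKB use the following \emph{doubling schedule}, with $\ell_p=\ln\frac{d_p}{\epsilon\delta}$ and parameters $c_\sigma,c_\alpha,c_e$ left to the analysis. The variance $\sigma$ starts at $c_\sigma/(d_p\ell_p)$. While $\sigma<\overline\sigma_p:=c_\alpha H^2(d_p+d_{p+1})\ell_p$, it is used for $\lceil c_ed_p^2\sigma/\epsilon^2\rceil$ episodes and then doubled.

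\section{Main Result}
\begin{definition}[Explorability]
$\nu=\min_t\min_{\|\theta\|_2=1}\|\theta\|_{\Pi,t}$.
\end{definition}
This is the coefficient $\nu_{min}$ of ZLKB, and $\nu\le1$. The definition and Cauchy--Schwarz give
\begin{equation}\label{eq:norms}
\nu\|\theta\|_2\le\|\theta\|_{\Pi,t}\le U_t(\Sigma)\|\theta\|_\Sigma .
\end{equation}

\begin{definition}[Reward classes]
Fix tolerances $E_t\ge0$, and consider rewards with $|r_t(s,a)-\phi_t(s,a)^\top\theta^r_t|\le E_t$ for all $s,a,t$. Such a reward is \emph{explicitly regular} if $\|\theta_t^r\|_2\le1/H$ for all $t$. It is \emph{implicitly regular} if $|\E_\pi r_t(s_t,a_t)|\le1/H$ for all $\pi,t$.
\end{definition}

The labels are $r_{tk}=r_t(s_{tk},a_{tk})+\zeta_{tk}$, where $\zeta_{tk}$ is $1$-sub-Gaussian given $(\phi_{tj})_{j\le k}$ and $(\zeta_{tj})_{j<k}$. This covers exact labels, noisy labels drawn after exploration, and rewards observed during exploration.

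\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$ and $L=\ln(15H\max_tn_t/\delta)$. Suppose that for all $t\le H$,
\begin{align}
64H d_t\sqrt L\,(\IBE_t+E_t)&\le\epsilon\le\nu, \label{eq:eps}\\
n_t&\ge(192HL)^2\,\frac{d_t^2(d_t+d_{t+1})}{\epsilon^2}. \label{eq:n}
\end{align}
Then with probability at least $1-\delta$, the policy \eqref{eq:batch} computed from the data of \Alg{} satisfies
\[
\sup_\pi J_r(\pi)-J_r(\hpi)\le
\begin{cases}
\epsilon&\text{if $r$ is explicitly regular,}\\
\epsilon/\nu&\text{if $r$ is implicitly regular.}
\end{cases}
\]
With exact labels, this holds simultaneously for all such rewards. For suitable $c_\sigma,c_\alpha,c_e$, the doubling schedule satisfies \eqref{eq:n} and always stops after
\[
\widetilde O\Big(H^2\sum_{t=1}^H\frac{d_t^2(d_t+d_{t+1})}{\epsilon^2}\Big)\quad\text{episodes.}
\]
\end{theorem}

The suboptimality in the theorem equals $\E_{s_1\sim\rho}(V_1^\star-V_1^{\hpi})(s_1)$. Taking $E_t=0$ and exact, explicitly regular rewards gives the main theorem of ZLKB (their Section~4). The algorithm is unchanged, and so is its polynomial running time. Table~\ref{tab:comparison} compares the two proofs.

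\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{3.3cm}p{6.3cm}p{5.3cm}@{}}
\toprule
Step & ZLKB & This paper\\
\midrule
Regression & Self-normalized bound and a net & The same\\
Planning error & Separate analyses for exploration and for the final policy & One lemma for both\\
Size of $\xi$ & Chi-square tails, and an induction over epochs on the least eigenvalue & Not needed\\
Progress in an episode & Overestimation with constant probability & A second moment\\
Progress in a phase & Two Azuma bounds and the elliptic potential lemma in each epoch & One recursion for $1/\det\Sigma$\\
\midrule
Resulting condition & $\epsilon\le\widetilde O(\nu/\sqrt d)$ & $\epsilon\le\nu$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Is a pointwise reward tolerance needed?}
The other cases of Theorem~\ref{thm:main} give the extensions in Appendix~D.6 of ZLKB, with one correction. That appendix requires the reward misspecification to be at most $E_t$ only in mean under each policy. It mentions the pointwise bound as a variant, and the proof uses the pointwise bound. Appendix~\ref{app:example} shows that a bound in mean does not suffice. Their main theorem concerns exactly linear rewards and is unaffected.

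\section{Technical Analysis}
This section contains the full proof. Assume \eqref{eq:eps} and \eqref{eq:n}, and set
\[
\gamma=\frac{\epsilon}{8H},\qquad
\beta_t=3\sqrt{(d_t+d_{t+1})L}+\sqrt{n_t}\,(\IBE_t+E_t),\qquad
u_t=4d_t\sqrt{L/n_t}.
\]
We will bound the regression error by $\beta_t$ and the uncertainty by $u_t$. By \eqref{eq:n} and \eqref{eq:eps} respectively, the two terms of $u_t\beta_t$ are each at most $\gamma/2$. Thus
\begin{equation}\label{eq:params}
u_t\beta_t\le\gamma,\qquad \IBE_t+E_t\le\frac\gamma8,\qquad \frac\gamma\nu\le\frac1{8H}.
\end{equation}
We also use $\det\Sigma_t\le(1+n_t)^{d_t}$, which holds because $\Sigma_t\preceq(1+n_t)I$.

\subsection{Analysis of \lsvi{}}
The first lemma holds whichever policies collect the data.

\begin{lemma}[Regression]\label{lem:regression}
With probability at least $1-2\delta/3$,
\begin{align*}
\|\hT_t\theta-T_t\theta\|_{\Sigma_t}&\le\beta_t\|\theta\|_2&&\text{for all $t<H$ and $\theta\in\R^{d_{t+1}}$,}\\
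\|\htheta^r_t-\theta^r_t\|_{\Sigma_t}&\le\beta_t\max\{1,\|\theta_t^r\|_2\}&&\text{for all $t\le H$.}
\end{align*}
With exact labels, one event serves for all rewards.
\end{lemma}

\begin{proof}
Fix $t$, and abbreviate $n=n_t$, $\Sigma=\Sigma_t$ and $\phi_k=\phi_{tk}$. For targets $y_k=\phi_k^\top z+b_k+\eta_k$ with $|b_k|\le b$,
\begin{equation}\label{eq:ridge}
\Big\|\Sigma^{-1}\sum_k\phi_ky_k-z\Big\|_\Sigma
=\Big\|-z+\sum_k\phi_k(b_k+\eta_k)\Big\|_{\Sigma^{-1}}
\le\|z\|_2+b\sqrt n+\Big\|\sum_k\phi_k\eta_k\Big\|_{\Sigma^{-1}}.
\end{equation}
Here we used $\Sigma\succeq I$ and $\Phi\Sigma^{-1}\Phi^\top\preceq I$, where $\Phi$ has rows $\phi_k^\top$.

If $t<H$, fix a $\frac1{2\sqrt n}$-net of the unit sphere in $\R^{d_{t+1}}$. By the usual volume bound, $(1+4\sqrt n)^{d_{t+1}}\le(5n)^{d_{t+1}}$ points suffice. For a net point $\theta_0$, let
\[
\eta_k(\theta_0)=V_{t+1,\theta_0}(s^+_{t+1,k})-P_tV_{t+1,\theta_0}(s_{tk},a_{tk}).
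\]
Given the history up to $(s_{tk},a_{tk})$, this variable is centered and lies in an interval of length $2$, so it is $1$-sub-Gaussian. Apply the self-normalized bound (Appendix~\ref{app:known}) to each of these sequences and to $(\zeta_{tk})_k$, with $\delta'=\frac{\delta}{3H}(5n)^{-d_{t+1}}$. With probability at least $1-\frac{2\delta}{3H}$, all of them satisfy
\[
\Big\|\sum_k\phi_k\eta_k\Big\|_{\Sigma^{-1}}^2\le d_t\ln(1+n)+2\ln\frac1{\delta'}\le2(d_t+d_{t+1})L .
\]

Let $\theta$ be a unit vector and $\theta_0$ its nearest net point, so that $|V_{t+1,\theta}-V_{t+1,\theta_0}|\le\frac1{2\sqrt n}$ everywhere. By \eqref{eq:T}, the targets $V_{t+1,\theta}(s^+_{t+1,k})$ have the above form with $z=T_t\theta$, $\eta_k=\eta_k(\theta_0)$ and $b=\IBE_t+1/\sqrt n$. As $L\ge\ln15$, the right side of \eqref{eq:ridge} is at most
\[
2+\sqrt n\,\IBE_t+\sqrt{2(d_t+d_{t+1})L}\le\beta_t .
\]
Both $T_t$ and $\hT_t$ are positively homogeneous, so the first claim follows for all $\theta$. The second is \eqref{eq:ridge} with $z=\theta^r_t$, $\eta_k=\zeta_{tk}$ and $b=E_t$. Finally, take a union bound over $t$. The event involves the labels only through their noise.
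\end{proof}

Call a timestep $t<H$ \emph{learned} if
\[
\|\hT_t\theta-T_t\theta\|_{\Pi,t}\le\gamma\|\theta\|_2\qquad\text{for all }\theta\in\R^{d_{t+1}}.
\]
This is a property of the data of phase $t$. The next lemma is deterministic and places no restriction on the size of the rewards.

\begin{lemma}[Planning]\label{lem:planning}
Suppose timesteps $1,\dots,p-1$ are learned. For any $w_1,\dots,w_p$, let $J_w(\pi)=\sum_{t\le p}\ophi_{\pi,t}^\top w_t$ and $\pi_w=\lsvi(w_1,\dots,w_p)$. Then
\[
\sup_\pi J_w(\pi)-J_w(\pi_w)\le\frac\epsilon3\,W,\qquad\text{where }W=\sum_{t\le p}\|w_t\|_2 .
\]
\end{lemma}

\begin{proof}
For $t<p$, \eqref{eq:T} and \eqref{eq:norms} give $\|\hT_t\theta\|_2\le(1+\gamma/\nu)\|\theta\|_2$. Hence the iterates \eqref{eq:lsvi} satisfy $\|\htheta_t\|_2\le(1+\frac1{8H})^HW\le\frac87W$.

Write $\widehat V_t=V_{t,\htheta_t}$ and $\widehat V_{p+1}=0$, and consider the residual $e_t=\phi_t^\top(\htheta_t-w_t)-P_t\widehat V_{t+1}$. We have $e_p=0$. For $t<p$ we have $\htheta_t-w_t=\hT_t\htheta_{t+1}$, so \eqref{eq:T} and \eqref{eq:params} give, for every $\pi$,
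\[
|\E_\pi e_t(s_t,a_t)|\le(\gamma+\IBE_t)\|\htheta_{t+1}\|_2\le\tfrac97\gamma W .
\]
Now $\phi_t^\top w_t+e_t=\phi_t^\top\htheta_t-P_t\widehat V_{t+1}\le\widehat V_t-P_t\widehat V_{t+1}$, with equality at greedy actions. Taking expectations and summing over $t$ gives
\[
J_w(\pi)+\sum_{t\le p}\E_\pi e_t(s_t,a_t)\le\E_{s_1\sim\rho}\widehat V_1(s_1),
\]
with equality for $\pi=\pi_w$. Therefore $J_w(\pi)-J_w(\pi_w)\le2H\cdot\frac97\gamma W=\frac9{28}\epsilon W\le\frac\epsilon3W$.
\end{proof}

\subsection{Progress through randomization}
We now show that an episode finds, on average, a feature whose uncertainty is comparable to the largest uncertainty of any policy.

\begin{lemma}[Progress in an episode]\label{lem:progress}
Condition on the history before episode $k$ of phase $p$, and suppose timesteps $1,\dots,p-1$ are learned. With $\Sigma=\Sigma_{pk}$,
\[
\E\|\phi_{pk}\|^2_{\Sigma^{-1}}\ge\frac{U_p(\Sigma)^2}{8d_p}.
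\]
\end{lemma}

\begin{proof}
Let $g(\xi)=\ophi_{\pi(\xi),p}^\top\xi$. For every $\xi$, some $\xi'\in\{\xi,-\xi\}$ has $\sup_\pi\ophi_{\pi,p}^\top\xi'=\|\xi\|_{\Pi,p}$. By Lemma~\ref{lem:planning}, \eqref{eq:norms} and $\epsilon\le\nu$, we get $g(\xi')\ge\|\xi\|_{\Pi,p}-\frac\epsilon3\|\xi\|_2\ge\frac12\|\xi\|_{\Pi,p}$. Hence
\begin{equation}\label{eq:signs}
g(\xi)^2+g(-\xi)^2\ge\tfrac14\|\xi\|_{\Pi,p}^2 .
\end{equation}
Now let $\xi$ be the sampled vector, and put $v=\xi/\|\xi\|_\Sigma$. Whatever $\sigma_{pk}$ is, $\Sigma^{1/2}v$ is uniform on the unit sphere, so $\E vv^\top=\Sigma^{-1}/d_p$. Then
\[
\E\|\phi_{pk}\|_{\Sigma^{-1}}^2
\ge\E(\phi_{pk}^\top v)^2
\ge\E\frac{g(\xi)^2}{\|\xi\|_\Sigma^2}
\ge\frac18\E\|v\|_{\Pi,p}^2
\ge\frac18\sup_\pi\E(\ophi_{\pi,p}^\top v)^2
=\frac{U_p(\Sigma)^2}{8d_p}.
\]
The first inequality is Cauchy--Schwarz. The second is Jensen's inequality given $\xi$, since $\E[\phi_{pk}\mid\xi]=\ophi_{\pi(\xi),p}$. The third uses \eqref{eq:signs} and the fact that $\xi$ and $-\xi$ have the same law. The fourth moves the supremum outside the expectation.
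\end{proof}

\subsection{Learning a Phase}
While the uncertainty is large, the inverse determinant contracts in expectation. It is also bounded below, so this cannot continue for long.

\begin{lemma}[Uncertainty after a phase]\label{lem:phase}
Condition on the history before phase $p$, and suppose timesteps $1,\dots,p-1$ are learned. Then $\Pro\big(U_p(\Sigma_p)>u_p\big)\le\delta/(3H)$.
\end{lemma}

\begin{proof}
Let
\[
Z_k=\frac{\mathbf 1\{U_p(\Sigma_{pk})>u_p\}}{\det\Sigma_{pk}},\qquad x_k=\|\phi_{pk}\|^2_{\Sigma_{pk}^{-1}}\in[0,1].
\]
The indicator is nonincreasing in $k$, and $\det\Sigma_{p,k+1}=(1+x_k)\det\Sigma_{pk}$. So $Z_{k+1}\le Z_k/(1+x_k)\le Z_k(1-x_k/2)$. When $Z_k\ne0$, Lemma~\ref{lem:progress} shows that $x_k/2$ has conditional mean at least $u_p^2/(16d_p)=d_pL/n_p$. Thus $\E Z_{k+1}\le e^{-d_pL/n_p}\,\E Z_k$. Since $Z_1\le1$,
\[
\Pro\big(U_p(\Sigma_p)>u_p\big)\le(1+n_p)^{d_p}\,\E Z_{n_p+1}\le\big((1+n_p)e^{-L}\big)^{d_p}\le\frac\delta{3H}.\qedhere
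\]
\end{proof}

\subsection{Solution Reconstruction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Every timestep is learned.} Let $B_p$ be the event that timesteps $1,\dots,p-1$ are learned but $U_p(\Sigma_p)>u_p$. By Lemmas~\ref{lem:regression} and~\ref{lem:phase}, with probability at least $1-\delta$ the regression bounds hold and no $B_p$ occurs. We work on this event, which does not depend on the reward when labels are exact.

If the timesteps before $p$ are learned, then $U_p(\Sigma_p)\le u_p$. For $p<H$, \eqref{eq:norms} and \eqref{eq:params} then give
\[
\|\hT_p\theta-T_p\theta\|_{\Pi,p}\le u_p\beta_p\|\theta\|_2\le\gamma\|\theta\|_2,
\]
so $p$ is learned too. By induction, all $t<H$ are learned and $U_t(\Sigma_t)\le u_t$ for all $t\le H$.

\medskip\noindent\emph{The final policy.} Let $R\ge1$ satisfy $\|\theta^r_t\|_2\le R/H$ for all $t$, and put $w_t=\htheta^r_t$. The second regression bound gives $\|w_t-\theta_t^r\|_{\Pi,t}\le u_t\beta_tR\le\gamma R$. By \eqref{eq:norms} and \eqref{eq:params}, for every $\pi$,
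\[
\sum_t\|w_t\|_2\le R+\frac{H\gamma R}\nu\le\frac98R,\qquad
|J_w(\pi)-J_r(\pi)|\le\sum_t(\gamma R+E_t)\le\frac9{64}\epsilon R .
\]
Lemma~\ref{lem:planning} with $p=H$ now gives
\[
\sup_\pi J_r(\pi)-J_r(\hpi)\le\frac38\epsilon R+\frac9{32}\epsilon R\le\frac23\epsilon R .
\]
Under explicit regularity, take $R=1$. Under implicit regularity, $\nu\|\theta^r_t\|_2\le\|\theta_t^r\|_{\Pi,t}\le\frac1H+E_t\le\frac3{2H}$, so take $R=\frac3{2\nu}$.

\medskip\noindent\emph{The doubling schedule.} By decreasing $\delta$ we may assume $\delta\le1/3$, so that $\ell_p>1$. Let $\ell=\ln(H\max_td_t/(\epsilon\delta))$, and take $c_\sigma=c_\alpha=1$ and $c_e=C\ell^2$ with $C\ge1$. (The epoch length in Appendix~D.3 of ZLKB also carries two logarithmic factors.) The last variance used in phase $p$ lies in $[\overline\sigma_p/2,\overline\sigma_p)$. Summing the geometric series shows that $n_p$ lies between $\frac12$ and $4$ times
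\[
\frac{c_ed_p^2\,\overline\sigma_p}{\epsilon^2}=C\ell^2\ell_p\,\frac{H^2d_p^2(d_p+d_{p+1})}{\epsilon^2}.
\]
In particular $L=O(\ell+\ln C)$, so \eqref{eq:n} holds for a large enough absolute constant $C$. Summing over $p$ gives the episode bound.
\end{proof}

\section{Discussion}
The proof uses the schedule only through the phase lengths, so \Alg{} can be run with $\sigma_{pk}=1$ throughout. For a target accuracy $\epsilon>\nu$, one can run it at accuracy $\nu$, provided \eqref{eq:eps} holds at that accuracy. With $d=\max_td_t$ this costs $\widetilde O(d^3H^3/\nu^2)$ episodes, a factor $d$ fewer than the original condition requires.

With free access to the features, G-optimal design gives squared uncertainty of order $d/n$ \citep{kiefer1960equivalence}. Lemma~\ref{lem:phase} gives $\widetilde O(d^2/n)$, as in ZLKB. In our proof the extra factor $d$ enters only through the identity $\E vv^\top=\Sigma^{-1}/d$. Explorability is still used both to keep the iterates bounded and to make the planning error relative, and we make no claim about \Alg{} when $\nu=0$.

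\appendix
\section{Known Results}\label{app:known}
The following is the fixed-time case of Theorem~1 of \citet{abbasi2011improved}. We include their argument.

\begin{lemma}[Self-normalized bound]
Let $(\mathcal F_k)$ be a filtration. Suppose $\phi_k\in\R^d$ is $\mathcal F_k$-measurable, and $\eta_k$ is $\mathcal F_{k+1}$-measurable and $1$-sub-Gaussian given $\mathcal F_k$, that is, $\E[e^{\lambda\eta_k}\mid\mathcal F_k]\le e^{\lambda^2/2}$ for all $\lambda\in\R$. Let $\Sigma=I+\sum_{k\le n}\phi_k\phi_k^\top$ and $S=\sum_{k\le n}\phi_k\eta_k$. With probability at least $1-\delta'$,
\[
\|S\|^2_{\Sigma^{-1}}\le\ln\det\Sigma+2\ln(1/\delta').
\]
\end{lemma}

\begin{proof}
For fixed $z\in\R^d$, successive conditioning gives $\E\exp\big(z^\top S-\frac12\sum_k(z^\top\phi_k)^2\big)\le1$. Averaging over $z\sim\mathcal N(0,I)$ and completing the square gives $\E\big[(\det\Sigma)^{-1/2}\exp(\frac12\|S\|^2_{\Sigma^{-1}})\big]\le1$. Apply Markov's inequality.
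\end{proof}

\section{Reward Misspecification in Mean}\label{app:example}
This example is not used in the proof. Write $\Delta_t=r_t-\phi_t^\top\theta_t^r$. We show that the condition $|\Delta_t|\le E_t$ cannot be replaced by the pair of conditions $|\Delta_t|\le1$ and $\sup_\pi|\E_\pi\Delta_t|\le E_t$.

Take $H=d_1=1$, a state $s$ uniform on $\{-1,1\}$, and actions $a\in\{-1,1\}$. Let
\[
\phi(s,a)=\frac{s+a}2,\qquad r(s,a)=\frac12\phi(s,a)-s .
\]
Then $\nu=\theta^r=1/2$. The misspecification $\Delta=-s$ has mean zero under every policy, so the weaker conditions hold with $E_1=0$.

An episode with $a\ne s$ has $\phi=0$. An episode with $a=s$ has $\phi^2=1$ and $\phi r=-1/2$. If there are $m$ episodes of the second kind, exact labels give $\htheta^r=-m/(2+2m)$. \Alg{} plays $a=\operatorname{sign}\xi$ independently of $s$, so $m\ge1$ with probability $1-2^{-n_1}$. In that case $\hpi$ always plays $-1$ and has value $-1/4$, while always playing $1$ has value $1/4$. The suboptimality is $1/2$, however small $\epsilon$ is.

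\end{document}
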